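# On Choosing the Hierarchy for Nearly Infallible Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearly infallible classifier keeps its error below ε by answering with internal nodes of a label hierarchy. We determine, up to constant factors, how much information it can retain when the hierarchy must also be found in polynomial time. Suppose that some tree on n labels supports an error-free classifier that loses a fraction δ of the log n available bits. We show how to lose a fraction O(√δ + δ/ε) at error ε, for every n. Under the Unique Games Conjecture, a loss of Ω(min{1, √δ + δ/ε}) is unavoidable for every fixed δ and ε.

## 1. Introduction

A classifier that is unsure of the breed can still say "dog". The manuscript [1] (see also [2]) turns this into an optimization problem: maximize the information gain of the answers, subject to error at most ε. Given a hierarchy and calibrated posteriors, it solves the problem by searching over one Lagrange multiplier.

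The value of that solution depends on the hierarchy. If the labels that get confused lie far apart in the tree, the only safe answer is the root. This raises the next question: *if some hierarchy allows answers that are both safe and informative, can we find one?*

Call the fraction of the log n bits that a classifier fails to deliver its *loss*. Section 3 gives the formal definitions.

**Theorem 1.1.**

(a) *There is a polynomial-time algorithm that, given a distribution and ε > 0, returns a tree and a classifier with error at most ε and loss at most*

$$40\sqrt\delta+400\,\delta/\epsilon .$$

*Here δ is the least loss of any classifier on any tree.*

(b) *Assume the Unique Games Conjecture (UGC) and P ≠ NP. Fix δ ∈ (0,1) and ε ∈ (0,1]. No polynomial-time algorithm always achieves error at most ε and loss below*

$$2^{-14}\min\{1,\ \sqrt\delta+\delta/\epsilon\}.$$

*This holds even if the labels are uniformly distributed and some tree has an error-free classifier of loss at most δ.*

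(c) *Assume UGC. For every ν > 0 there is an ε > 0 for which it is NP-hard to distinguish two cases: some tree has an error-free classifier of loss at most ν, or every classifier with error at most ε, on every tree, has loss at least 1−ν.*

The difficulty comes from hedging itself. A good tree concentrates all confusion between its branches on a few images, and the classifier retreats to the root on those. One can efficiently find a partition with comparably little confusion in total. We show that finding one where the confusion is concentrated is intractable.

Our contributions are the following.

- We give matching upper and lower bounds for choosing the hierarchy, at every fixed error rate. Neither bound depends on the number of labels.
- Our main technical result is the reduction behind the lower bound, Theorem 4.3. It separates nodes of size n^ν from nodes of size n^{1−ν}, and it has the right dependence on the error rate.
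- As a consequence, under UGC, partitioning a hypergraph into small pieces has no constant-factor approximation, even when the size limit is relaxed from n^ν to n^{1−ν} (Corollary 4.9).

## 2. Related Work

**Hedging in a given hierarchy.** The formulation is due to [1, 2]. Later work studies selective inference rules [13] and answers made of several nodes [22]. In these papers the hierarchy is an input.

**Learning label trees.** Trees have been built by clustering the classes or their confusions [7, 14]. We know of no earlier approximation guarantee or hardness result for the objective of [1] when the tree is free.

**Hierarchical clustering.** Dasgupta's cost [11] charges each similar pair a function of the size of its lowest common ancestor. For the linear function, Charikar and Chatziafratis [10] give an O(√log n) approximation and rule out constant factors under the Small-Set Expansion Hypothesis. Their hard instances concern clusters of linear size, which carry only O(1) bits. A lower bound on our loss needs a polynomial gap between cluster sizes.

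**Small sets with small boundary.** Known algorithms lose logarithmic factors [4, 5], or lose a square root in conductance while barely enlarging the set [24]. Lemma 4.1 enlarges the set polynomially and avoids both losses. Its linear program combines the fractional orientations of [9] with per-vertex constraints like those of [8]. Its analysis imitates the level-set iteration of De Giorgi and Moser. Passing from sets to a partition follows [5, 18].

**Hypergraph partitioning.** Lee [19] gives an O(log s) bicriteria approximation for deleting vertices so as to leave components of size at most s. Ene and Vondrák [12] prove Unique Games hardness for hypergraph labeling when every vertex has a list of allowed colors. The exchange step in Lemma 4.6 is inspired by the counting argument of Mirzakhani and Vondrák [21] for such labelings. Our problem has no lists, so we must derive a substitute from the size limit alone, and it must tolerate errors. Decoding by influences is standard [16].

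## 3. Problem setup

Let 𝒴 be a set of n ≥ 2 labels. The input is the joint distribution of an image X and its label Y, given as a finite table of rational numbers. Exact posteriors are therefore available, and calibration plays no part in the difficulty.

A *hierarchy* H is a rooted tree with leaf set 𝒴. We identify a node with the set of leaves below it. A classifier f maps images to nodes. Following [1], its infallibility and reward are

$$\Phi(f)=\Pr[Y\in f(X)],\qquad R(f)=\mathbb E\Big[\mathbf 1[Y\in f(X)]\,\log\frac{n}{|f(X)|}\Big].$$

Logarithms are to base 2. The *error* of f is 1−Φ(f), and its *loss* is 1−R(f)/log n. The loss is always at least the error.

**OP. Nearly infallible classification with a free hierarchy.**

$$\underset{H,\ f}{\text{maximize}}\ \ R(f)\qquad\text{subject to}\qquad\Phi(f)\ge1-\epsilon .$$

For any s ≥ 1, the maximal nodes of size at most s partition 𝒴. Conversely, a partition defines a tree with one level between the root and the leaves.

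## 4. Theoretical Analysis

Sections 4.1–4.3 give the algorithm. Sections 4.4–4.8 show that it is optimal up to a constant factor.

### 4.1. Finding one node

Consider a graph on 𝒴 with edge weights w ≥ 0. Let d_y be the weighted degree of y, and let ∂S be the weight of the edges leaving S.

**Lemma 4.1.** *Let μ ≥ 0 be vertex weights, not all zero, and let s ≥ 2 be an integer. Put*

$$\eta^*=\min\{\partial S/\mu(S):\ |S|\le s,\ \mu(S)>0\}.$$

*In polynomial time one can find T with* $|T|\le s^5$, $\mu(T)>0$ *and* $\partial T\le4\eta^*\mu(T)$.

*Proof.* For a seed y₀ with $\mu_{y_0}>0$ and a number η ≥ 0, consider the following linear constraints on $z\in[0,1]^{\mathcal Y}$ and $o\ge0$:

$$z_{y_0}=1,\qquad\sum_y z_y\le s,\qquad\sum_y\mu_yz_y\le s\mu_{y_0},$$

$$o_{yy'}+o_{y'y}\le w_{yy'}\min(z_y,z_{y'}),\qquad 2\sum_{y'}o_{yy'}\ge(d_y-\eta\mu_y)z_y. \tag{1}$$

We first show that they are feasible for some seed whenever $\eta\ge\eta^*$. Let S attain $\eta^*$, let y₀ be its heaviest vertex, and take $z=\mathbf 1_S$. For A ⊆ S, let e(A) be the weight of the edges inside S that touch A. By minimality of S,

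$$\sum_{y\in A}d_y-2e(A)=\partial S-\partial(S\setminus A)\le\eta^*\mu(A).$$

This is Hall's condition for splitting the weight of each edge inside S between its ends so that each y ∈ S receives at least $(d_y-\eta\mu_y)/2$. Hence o exists.

Try η = 0 and then increasing powers of two, starting below the least possible positive value of $\eta^*$. Trying all seeds at each step, we obtain a solution with $\eta\le2\eta^*$.

For 0 ≤ t < 1, put

$$A_t=\{y:z_y>t\},\qquad b(t)=\partial A_t,\qquad B(t)=\int_t^1b .$$

Sum the second inequality of (1) over $y\in A_t$ and apply the first. An edge inside $A_t$ contributes $w_{yy'}|z_y-z_{y'}|$. An edge from $y\in A_t$ to $y'\notin A_t$ contributes $w_{yy'}(z_y-2z_{y'})\ge w_{yy'}(z_y-2t)$. Therefore

$$B(t)-t\,b(t)\le\eta\sum_{y\in A_t}\mu_yz_y=\eta\Big(t\mu(A_t)+\int_t^1\mu(A_{t'})\,dt'\Big). \tag{2}$$

In particular, $B(0)\le\eta s\mu_{y_0}$.

Let t₀ = 1/(2s³), and suppose that $b(t)>2\eta\mu(A_t)$ throughout [t₀,1). Then (2) gives B(t) ≤ 3t·b(t) on this interval, so $t^{1/3}B(t)$ is nonincreasing there. It follows that

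$$B(t_0)\ge sB(1/2)>\eta s\mu_{y_0}\ge B(0),$$

which is impossible. So some level set $A_t$ with t ≥ t₀ satisfies $\partial A_t\le2\eta\mu(A_t)$. It contains y₀ and has at most s/t₀ = 2s⁴ ≤ s⁵ elements. □

### 4.2. From nodes to a partition

The *cut* of a partition is the weight of the edges between different parts. Let opt(s) be the least cut of a partition whose parts have size at most s.

**Lemma 4.2.** *For every integer s ≥ 1, one can find in polynomial time a partition with parts of size at most s⁵ and cut at most* 40·opt(s).

*Proof.* For s = 1, take the singletons. Otherwise let M = ⌈log n⌉. We build a list of sets that covers every label at least M times.

A label covered c times so far gets weight $2^{-c}$ if c < M, and weight 0 otherwise. Let $Z_i$ be the total weight before round i. While $Z_i>0$, append the set $T_i$ given by Lemma 4.1. There are at most nM rounds.

Averaging over the parts of an optimal partition gives $\eta^*\le2\,\mathrm{opt}(s)/Z_i$. Also $Z_i-Z_{i+1}\ge\mu(T_i)/2$. Hence

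$$\sum_i\partial T_i\le16\,\mathrm{opt}(s)\sum_i\frac{Z_i-Z_{i+1}}{Z_i}\le16\,\mathrm{opt}(s)\big(1+\ln(n2^M)\big)\le40M\,\mathrm{opt}(s).$$

Order the list at random, and assign each label to the first set containing it. An edge is cut only if the first set meeting it contains just one of its ends. At least M sets meet each edge, so the expected weight of such edges is at most $\sum_i\partial T_i/M$. This expectation can be computed after any prefix of the order is fixed. The method of conditional expectations therefore finds a suitable order. □

### 4.3. Complete algorithm

Let Y′ be a second label drawn from the posterior given X, conditionally independently of Y.

> **Algorithm 1** Choosing a hierarchy
>
> 1. Form the graph with weights $w_{yy'}=\Pr[\{Y,Y'\}=\{y,y'\}]$ for y ≠ y′.
> 2. For s = 1,…,n, compute the partition of Lemma 4.2. Form the classifier that outputs the part of largest posterior probability.
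> 3. Among these classifiers and the one that always outputs the root, return the one of highest reward whose error is at most ε.

*Proof of Theorem 1.1(a).* If the parts have posterior probabilities $p_1,p_2,\dots$, then $1-\max p_i\le1-\sum p_i^2$. So each classifier in step 2 has error at most the cut of its partition.

Let $f^*$ have loss δ. Take 0 < κ < 1 and $s=\lfloor n^\kappa\rfloor$. By Markov's inequality, the probability that $f^*$ is wrong or outputs a node larger than s is at most δ/κ. Applying this to both Y and Y′ gives opt(s) ≤ 2δ/κ. The classifier built for this s thus has error at most 80δ/κ and loss at most 5κ + 80δ/κ.

Choose κ = max{4√δ, 80δ/ε}. The error is then at most ε, and the loss is at most 40√δ + 400δ/ε. If κ ≥ 1, the root already meets this bound. If δ = 0, then opt(1) = 0 and s = 1 meets it. □

### 4.4. Hard distributions

A *unique game* is a bipartite multigraph on U ∪ V with N edges, together with a permutation $\pi_e$ of [k] for each edge e = (u,v). An assignment σ satisfies e if $\sigma(u)=\pi_e(\sigma(v))$.

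We use the following form of UGC [15], shown equivalent by Khot and Regev [17] (see also [6]). For every γ > 0 there is a k for which it is NP-hard to distinguish two cases.

- *Yes:* there are an assignment σ and a set V′ ⊆ V such that the edges at V′ are all satisfied and make up at least a 1−γ fraction of the edges.
- *No:* every assignment satisfies at most a γ fraction of the edges.

**Theorem 4.3.** *Assume UGC. For every integer q ≥ 2 and every ν ∈ (0,1/4], it is NP-hard to distinguish the following two kinds of distribution with uniform Y.*

*Yes: some tree has an error-free classifier f with*

$$\Pr[\,|f(X)|\le n^\nu\,]\ge1-2/q-\nu .$$

*No: every classifier f on every tree satisfies*

$$\Pr[\,Y\in f(X),\ |f(X)|\le n^{1-\nu}\,]\le\sqrt{20q\,(1-\Phi(f))}+\nu. \tag{3}$$

Informally, a label carries many tokens, and an image shows most of them. Any small node that the classifier outputs correctly must depend strongly on one shown token. A hidden token could play the same role in another image of the same label, and then one of the two answers is wrong. A solution of the unique game avoids such conflicts by specifying which token to use.

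**Analytic notation.** Give $[Q]^k$ the uniform measure. Let $T_\rho$ be the operator that keeps each coordinate with probability ρ and otherwise resamples it. Put $D_jF=F-\mathbb E_jF$, where $\mathbb E_j$ averages over coordinate j, and put $\mathrm{Inf}_j(F)=\|D_jF\|_2^2$. The general hypercontractivity theorem [23, Ch. 10] states that

$$\|T_\rho F\|_{r}\le\|F\|_2\quad\text{whenever } r>2,\ \ 0\le\rho\le(r-1)^{-1/2}Q^{1/r-1/2}. \tag{4}$$

**Constants.** Put ζ = ν²/(240q), and make the following choices in order.

1. Take an even d ≥ 4 with 2q/√d ≤ ζ. Put p = qd and Q = p+d−1.
2. Put β = ζ/(pd), $\theta=\beta^{2p-1}$ and λ = (βθ)²/3.
3. Take L with $(1-4^{-Q})^L\le\lambda$.
4. Put $\rho=(1-1/q)^{1/4}$. Take τ ∈ (0,2] small enough that (4) applies with r = 2+τ.
5. Take γ ≤ ν small enough that $q(q^2\gamma)^{\tau/4}\le(\zeta/p)^8$. This determines k.

**Labels.** Let 𝒢 be a multiset in $\mathbb F_2^m$ on which every nontrivial character has mean at most λ in absolute value. One of size O(m²/λ²) can be constructed efficiently [3]. A label is a tuple consisting of:

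- an edge of the game, of which we use only the end u ∈ U;
- a seed $z=(a,g_1,\dots,g_L)\in\mathbb F_2^m\times\mathcal G^L$;
- a matrix $b\in\{0,1\}^{Q\times L}$;
- a word $\omega\in[Q]^k$.

The label Y is uniform. Its *tokens* are

$$t_i=a+\sum_{l=1}^Lb_{il}\,g_l,\qquad i\in[Q].$$

Given z, the tokens are independent with a common law $\mu_z$.

We have $n=2^mK$, where $K=N|\mathcal G|^L2^{QL}Q^k=O(Nm^{2L})$. Choose m = O(log N) so that $K/\lambda\le2^{\nu m}$. Then

$$K\le n^\nu,\qquad n^{1-\nu}\le\lambda2^m. \tag{5}$$

**Images.** Given Y, choose a random edge e = (u,v) at u and a uniformly random sequence $i_1,\dots,i_p$ of distinct indices in [Q]. For j ∈ [k], set $x_j=s$ if $\omega_{\pi_e(j)}=i_s$, and set $x_j=*$ if there is no such s. Then replace each $x_j$ by ∗ independently with probability 1/q. The image is

$$X=(v;\ t_{i_1},\dots,t_{i_p};\ x).$$

We say that index $i_s$ occupies *slot* s. The indices themselves are not part of X. The table of (X,Y) can be computed in time polynomial in N.

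**The Yes case.** Group the labels by the value of the token $t_{\omega_{\sigma(u)}}$. Since a is uniform, each group has exactly K labels.

If v ∈ V′ and $x_{\sigma(v)}\ne*$, output the group named by the token in slot $x_{\sigma(v)}$. This answer is always correct. Otherwise output the root, which happens with probability at most γ + (d−1)/Q + 1/q ≤ 2/q + ν. Together with (5), this proves the Yes case.

### 4.5. Small nodes depend on a token

In Sections 4.5–4.7 the game is a No instance. Fix a tree and a classifier f with error ε.

Call the maximal nodes of size at most $n^{1-\nu}$ *cells*, and let C be the cell containing Y. Let $\bar f(X)$ be the cell containing f(X) if $|f(X)|\le n^{1-\nu}$, and let it be ⊥ otherwise. Then $\Pr[\bar f(X)\notin\{C,\bot\}]\le\epsilon$, and the left side of (3) is at most $\Pr[\bar f(X)=C]$.

We first give a symmetric description of the pair (X,C). Apply a uniformly random permutation of [Q] to the indices of the tokens and to the letters of ω. Let $P_c(u,t,\omega)$ be the conditional probability of C = c given the permuted triple. The permuted triple has the same law as the original, and $P_c$ is invariant under such permutations.

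From now on we use the following experiment. Draw u, z, b and ω as above, and then draw C from the probabilities $P_c(u,t,\omega)$. For a p-element set A ⊆ [Q], a *view* $X_A$ is an image that shows exactly the indices in A, using a fresh random edge, order and erasures. Each pair $(X_A,C)$ has the law of the original pair (X,C). The experiment is invariant under permutations of [Q].

**Lemma 4.4.** $\ \mathbb E\max_c\Pr[C=c\mid z,u,\omega]\le\beta\theta$.

*Proof.* Fix u and ω. Let t and t′ be the tokens produced by one random z and two independent matrices b and b′. Then

$$\mathbb E_z\sum_c\Pr[C=c\mid z,u,\omega]^2=\mathbb E\sum_cP_c(u,t,\omega)P_c(u,t',\omega). \tag{6}$$

With probability at least 1−λ, some column l is all ones in b and all zeros in b′. Fix such b, b′ and l, and fix all generators other than $g_l$. The two factors in (6) then have the forms $\varphi_c(a+g_l)$ and $\varphi'_c(a)$, where $\sum_c\varphi_c=\sum_c\varphi'_c=1$. Expanding in characters gives

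$$\mathbb E\,\varphi_c(a+g_l)\varphi'_c(a)\le\mathbb E\varphi_c\,\mathbb E\varphi'_c+\lambda\|\varphi_c\|_2\|\varphi'_c\|_2 .$$

The number $\mathbb E\varphi_c$ is the probability of C = c given values of u, ω, b and all the generators. These values have probability at least 1/K. So $\mathbb E\varphi_c\le K|c|/n\le\lambda$ by (5).

Summing over c and using Cauchy–Schwarz gives at most 2λ. Hence (6) is at most 3λ = (βθ)², and Jensen's inequality finishes the proof. □

Given z and a view X with $\bar f(X)\ne\bot$, call a slot *critical* if redrawing its token from $\mu_z$ leaves $\bar f(X)$ unchanged with probability at most β. If a critical slot exists, the index occupying the first one is the *pivot* of the view. Let α be the probability that a view has a pivot.

**Lemma 4.5.** $\ \Pr[\bar f(X)=C]\le\alpha+2\beta$.

*Proof.* Condition on z, u, ω and the edge, order and erasures of the view. Then $\bar f(X)$ is a function of p independent tokens. Call a cell *heavy* if it is output with probability greater than θ. There are at most 1/θ heavy cells. By Lemma 4.4, the overall probability that C is heavy is at most β.

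Now let S be the set of token tuples that give a particular cell that is not heavy. Let S′ ⊆ S consist of the tuples with no critical slot. Every axis-parallel line meeting S′ has more than β of its measure in S. So each of the p projections of S′ along an axis has measure at most Pr[S]/β.

The Loomis–Whitney inequality for product measures [20] bounds $\Pr[S']^{p-1}$ by the product of these p measures. Since $\Pr[S]\le\beta^{2p-1}$, we get

$$\Pr[S']\le(\Pr[S]/\beta)^{p/(p-1)}\le\beta\Pr[S].$$

Summing over cells, the probability of outputting a cell that is not heavy without having a pivot is at most β. □

### 4.6. Competing tokens cause errors

Let A₀ = {1,…,p−1} and D = [Q]∖A₀, so that |D| = d. For each i ∈ D, take a view $X_i=X_{A_0\cup\{i\}}$ with its own independent edge, order and erasures. Let $E_i$ be the event that i is the pivot of $X_i$. By symmetry, $\Pr[E_i]=\alpha/p$.

Fix i₀ ∈ D and a set D′ ⊆ D∖{i₀} of size d/2. Put $E'=\bigcup_{i\in D'}E_i$.

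**Lemma 4.6.** $\ \epsilon\ge\frac p2\Pr[E_{i_0}\cap E']-\zeta$.

*Proof.* Let M count the events $E_i$ that occur, and let $M_{\rm err}$ count those for which also $\bar f(X_i)\ne C$. A view has at most one pivot. By symmetry,

$$\epsilon\ge p\Pr[E_{i_0},\ \bar f(X_{i_0})\ne C]=\frac pd\,\mathbb E M_{\rm err}.$$

For i ≠ i′, the view $X_{i'}$ does not involve $t_i$. Condition on z, on the other tokens, and on all remaining randomness of the two views. The definition of a critical slot then gives

$$\Pr[E_i,\ \bar f(X_i)=\bar f(X_{i'})]\le\beta .$$

All correct answers name the same cell, so $\mathbb EM_{\rm err}\ge\mathbb E(M-1)_+-d^2\beta$. Finally, $(M-1)_+\ge\frac12M\,\mathbf 1[M\ge2]$, and the expectation of the right side is at least $\frac d2\Pr[E_{i_0}\cap E']$. Since pdβ = ζ, the claim follows. □

It remains to show that $E_{i_0}$ and E′ cannot nearly exclude each other.

Let ξ consist of u, z, the tokens indexed by A₀, and the positions in ω of each letter of A₀. Let I be the set of remaining positions. Given ξ, the letters $\omega_j$ for j ∈ I are independent and uniform on D.

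For i ∈ D, let $B_i\in\{0,1\}^I$ mark the positions of the letter i. Given ξ and ω, the events $E_i$ are independent. They have probabilities $h(B_i)$, where h is a single [0,1]-valued function determined by ξ.

Expand h in the orthonormal basis for independent bits of mean 1/d. The basis consists of the products $\chi_S=\prod_{j\in S}\chi_j$, where $\chi_j$ is the standardized j-th bit. Define the following functions of ξ:

$$r=\mathbb E h,\qquad W_2=\sum_{j\in I}\hat h(\{j\})^2,\qquad W_4=\sum_{j\in I}\hat h(\{j\})^4 .$$

Then $\mathbb E_\xi r=\alpha/p$ and $\sum_S\hat h(S)^2\le r$.

**Lemma 4.7.**

$$p\Pr[E_{i_0}\cap E']\ge\frac{\alpha^2}{10q}-\frac{3q}{\sqrt d}-p\,(\mathbb EW_4)^{1/8}.$$

*Proof.* We condition on ξ until the last step. Put r′ = Pr[E′ | ξ].

For i ≠ i′, the j-th bits of $B_i$ and $B_{i'}$ have correlation −1/(d−1). Therefore

$$\Pr[E_i\cap E_{i'}]=\sum_S\Big(\frac{-1}{d-1}\Big)^{|S|}\hat h(S)^2\le r^2+\frac r{(d-1)^2}.$$

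The number of events $E_i$ with i ∈ D′ that occur thus has mean rd/2 and second moment at most rd + (rd/2)². By Cauchy–Schwarz,

$$r'\ge\frac{rd}{4+rd}. \tag{7}$$

Next we bound W₂. The linear part $\ell=\sum_j\hat h(\{j\})\chi_j$ satisfies $\mathbb E\ell^4\le3W_2^2+dW_4$, because $\mathbb E\chi_j^4\le d$. By Hölder's inequality,

$$W_2=\mathbb E[h\ell]\le r^{3/4}(3W_2^2+dW_4)^{1/4}\le\tfrac12W_2+\tfrac{\sqrt3}2r^{3/2}+(dW_4)^{1/4}.$$

Hence

$$W_2\le\sqrt3\,r^{3/2}+2(dW_4)^{1/4}. \tag{8}$$

Let $B'=(B_i)_{i\in D'}$. Given B′, the variables $\chi_j(B_{i_0})$ are independent. The conditional mean of the j-th is $-1/\sqrt{d-1}$ if $\omega_j\in D'$, and $+1/\sqrt{d-1}$ otherwise. These signs are independent and uniform. Using (8) and d ≥ 4, we obtain

$$\operatorname{Var}\big(\mathbb E[h(B_{i_0})\mid B']\big)=\sum_{S\ne\emptyset}\frac{\hat h(S)^2}{(d-1)^{|S|}}\le\frac{W_2}{d-1}+\frac r{(d-1)^2}\le r\psi+W_4^{1/4},$$

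where

$$\psi=\frac{\sqrt{3r}+1/(d-1)}{d-1}.$$

The probability of E′ given ω is a function of B′ with mean r′ and variance at most r′. Applying Cauchy–Schwarz to its covariance with $h(B_{i_0})$ gives

$$\Pr[E_{i_0}\cap E'\mid\xi]\ge rr'-\sqrt{r'\big(r\psi+W_4^{1/4}\big)}\ge\frac{rr'}2-\frac\psi2-W_4^{1/8}.$$

Now average over ξ. The function r ↦ r²d/(4+rd) is convex, and $d\,\mathbb Er=\alpha/q\le1$. So (7) gives $p\,\mathbb E[rr']\ge\alpha^2/(5q)$. Since $\mathbb E\sqrt r\le p^{-1/2}$, we also have $p\,\mathbb E\psi/2\le3q/\sqrt d$. Jensen's inequality bounds the last term. □

### 4.7. Using the soundness of the game

This is the only step that uses the assumption that the game is a No instance.

**Lemma 4.8.** $\ \mathbb EW_4\le q(q^2\gamma)^{\tau/4}$.

*Proof.* Fix z and the tokens indexed by A₀. They are independent of u and ω. Let $F_u(\omega)$ be the conditional probability of $E_{i_0}$ given u and ω. Then

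$$F_u(\omega)=\mathbb E_{e=(u,v)}F_v(\omega\circ\pi_e).$$

Here $F_v(\omega)=\mathbb E[G_v(\tilde\omega)\mid\omega]$, the word $\tilde\omega$ is ω with each letter erased with probability 1/q, and $G_v$ takes values in [0,1]. The function $G_v$ averages over the order of the slots and over $t_{i_0}$. It does not depend on u.

Erasing letters and then resampling them is the operator $T_{1-1/q}$. With $\varphi=T_{1-1/q}^{-1}F_v$, this gives

$$\langle F_v,\varphi\rangle=\mathbb E\big[G_v(\tilde\omega)\,\mathbb E[\varphi\mid\tilde\omega]\big]\le\langle\varphi,T_{1-1/q}\varphi\rangle^{1/2}=\langle F_v,\varphi\rangle^{1/2}.$$

In terms of the Efron–Stein decomposition, $\sum_S(1-1/q)^{-|S|}\|F_v^{=S}\|_2^2\le1$. Write $F^\circ=T_\rho^{-1}F$. It follows that

$$\sum_j\mathrm{Inf}_j(F_v^\circ)\le\max_{s\ge0}s(1-1/q)^{s/2}\le q .$$

By convexity,

$$\mathrm{Inf}_j(F_u^\circ)\le\mathbb E_{e=(u,v)}\mathrm{Inf}_{\pi_e^{-1}(j)}(F_v^\circ), \tag{9}$$

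so $F_u^\circ$ also has total influence at most q.

Let each vertex of the game independently choose the value j with probability at least $\mathrm{Inf}_j(F^\circ)/q$, using its own function F. By (9), the expected fraction of satisfied edges is at least $q^{-2}\,\mathbb E_u\sum_j\mathrm{Inf}_j(F_u^\circ)^2$. Hence

$$\mathbb E_u\sum_j\mathrm{Inf}_j(F_u^\circ)^2\le q^2\gamma. \tag{10}$$

Given ξ, we have $h(B_{i_0})=F_u(\omega)$. For j ∈ I, the function $\mathbb E_jF_u$ is conditionally independent of $\chi_j$. So $\hat h(\{j\})=\mathbb E[\chi_jD_jF_u\mid\xi]$, and Hölder's inequality gives $\hat h(\{j\})^4\le\mathbb E[(D_jF_u)^4\mid\xi]$.

Since $|D_jF_u|\le1$, inequality (4) gives

$$\sum_j\|D_jF_u\|_4^4\le\sum_j\|D_jF_u\|_{2+\tau}^{2+\tau}\le\sum_j\mathrm{Inf}_j(F_u^\circ)^{1+\tau/2}\le q\Big(\sum_j\mathrm{Inf}_j(F_u^\circ)^2\Big)^{\tau/4}.$$

Average over u, and apply Jensen's inequality and (10). The resulting bound holds for every value of z and the fixed tokens. □

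*Proof of Theorem 4.3.* The Yes case was proved in Section 4.4. In the No case, Lemmas 4.6–4.8 and the choice of constants give

$$\epsilon\ge\frac{\alpha^2}{20q}-3\zeta .$$

Thus α² ≤ 20qε + ν²/4, and so α ≤ √(20qε) + ν/2. Since 2β ≤ ν/2, Lemma 4.5 yields (3). □

### 4.8. Consequences

*Proof of Theorem 1.1(c).* Apply Theorem 4.3 with parameters q and ν′. The Yes case has loss at most 2/q + 2ν′. In the No case, every classifier with error at most ε has loss at least 1 − √(20qε) − 2ν′. Take q large and ν′ small, and then take ε small. □

*Proof of Theorem 1.1(b).* Put ε′ = min{ε, √δ} and Δ = min{1, δ/ε′}. Then

$$\Delta\ge\tfrac12\min\{1,\sqrt\delta+\delta/\epsilon\}.$$

Choose

$$\kappa=\lceil1920/\Delta\rceil,\qquad q=\max\{2,\lceil3/(\delta\kappa)\rceil\},\qquad\nu=1/(2q).$$

Take an instance from Theorem 4.3, and form $n^{\kappa-1}$ disjoint, equally likely copies of it. The image reveals which copy it comes from. There are now $n^\kappa$ uniformly distributed labels.

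In the Yes case, put the trees of the copies under a common root. The resulting classifier is error-free and has loss at most 3/(qκ) ≤ δ.

In the No case, consider any classifier with error e ≤ ε. Intersecting the nodes with one copy gives a tree on that copy. Replace any answer whose intersection is empty by an arbitrary leaf. Applying (3) to each copy and averaging gives

$$\Pr[\,Y\in f(X),\ |f(X)|\le n^{1-\nu}\,]\le\sqrt{20qe}+\nu .$$

There are three cases.

- Suppose e ≤ 1/(320q). With probability at least 1/2, the classifier misses at least (3/4) log n of the κ log n bits. Its loss is at least 3/(8κ) ≥ Δ/5200.
- Suppose e > 1/(320q) and q = 2. The loss is at least e > 1/640.
- Suppose e > 1/(320q) and q > 2. Then q ≤ 6/(δκ), so e > δκ/1920 ≥ δ/Δ ≥ ε′. Since e ≤ ε, we must have ε′ = √δ. The loss is then at least e > √δ = Δ.

In every case the loss exceeds $2^{-14}\min\{1,\sqrt\delta+\delta/\epsilon\}$. Error and loss can be evaluated in polynomial time. An algorithm beating this bound would therefore distinguish the Yes and No cases. □

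**Corollary 4.9.** *Assume UGC. For every ν > 0, it is NP-hard to distinguish the following kinds of weighted hypergraph on n vertices.*

- *Some partition into parts of size at most* $n^\nu$ *cuts at most a ν fraction of the hyperedge weight.*
- *Every partition into parts of size at most* $n^{1-\nu}$ *cuts at least a 1−ν fraction.*

*Proof.* Apply Theorem 4.3 with 2/q + ν′ ≤ ν. For each image, take the support of its posterior as a hyperedge, weighted by the probability of that image.

In the Yes case, use the maximal nodes of size at most $n^{\nu'}$. In the No case, a partition defines an error-free classifier that outputs the containing part for an uncut hyperedge and the root otherwise. Inequality (3) bounds the uncut weight by ν′. □

## 5. Conclusion and Future work

Under UGC, the best loss attainable in polynomial time is Θ(min{1, √δ + δ/ε}). The algorithm that attains it uses a single level of abstraction. In the worst case, therefore, choosing the level separately for each image improves the guarantee by at most a constant factor when the tree has to be found. When a good tree is supplied, as in [1], the same freedom can retain almost all of the information with no errors.

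The lower bounds are conditional on UGC, concern worst-case distributions, and apply to trees. An unrestricted directed acyclic graph can have one node per image, so the natural next problem is to bound the number of ancestors of each label. It also remains open how fast the best efficiently attainable reward tends to zero when ε is much smaller than δ.

## References

[1] Anonymous. On nearly infallible large scale visual classification. CVPR submission.

[2] J. Deng, J. Krause, A. C. Berg, and L. Fei-Fei. Hedging your bets: Optimizing accuracy-specificity trade-offs in large scale visual recognition. In *CVPR*, 2012.

[3] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost k-wise independent random variables. *Random Structures & Algorithms*, 1992.

[4] A. Anand, E. Lee, J. Li, and T. Saranurak. Approximating small sparse cuts. arXiv:2403.08983, 2024.

[5] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz. Min-max graph partitioning and small set expansion. In *FOCS*, 2011.

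[6] N. Bansal and S. Khot. Optimal long code test with one free bit. In *FOCS*, 2009.

[7] S. Bengio, J. Weston, and D. Grangier. Label embedding trees for large multi-class tasks. In *NIPS*, 2010.

[8] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: An O(n^{1/4}) approximation for densest k-subgraph. In *STOC*, 2010.

[9] M. Charikar. Greedy approximation algorithms for finding dense components in a graph. In *APPROX*, 2000.

[10] M. Charikar and V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. In *SODA*, 2017.

[11] S. Dasgupta. A cost function for similarity-based hierarchical clustering. In *STOC*, 2016.

[12] A. Ene and J. Vondrák. Hardness of submodular cost allocation: Lattice matching and a simplex coloring conjecture. In *APPROX*, 2014.

[13] S. Goren, I. Galil, and R. El-Yaniv. Hierarchical selective classification. arXiv:2405.11533, 2024.

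[14] H. S. Helm et al. Inducing a hierarchy for multi-class classification problems. arXiv:2102.10263, 2021.

[15] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[16] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007.

[17] S. Khot and O. Regev. Vertex cover might be hard to approximate to within 2−ε. *Journal of Computer and System Sciences*, 2008.

[18] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 2002.

[19] E. Lee. Partitioning a graph into small pieces with applications to path transversal. In *SODA*, 2017.

[20] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

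[21] M. Mirzakhani and J. Vondrák. Sperner's colorings, hypergraph labeling problems and fair division. In *SODA*, 2015.

[22] T. Mortier, E. Hüllermeier, K. Dembczyński, and W. Waegeman. Set-valued prediction in hierarchical classification with constrained representation complexity. arXiv:2203.06676, 2022.

[23] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[24] S. Oveis Gharan and L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. In *FOCS*, 2012.
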